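# On the validity of correlation patterns with a fixed number of parameters: random effects and block obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correlation pattern assigns one of $k$ parameters to each pair of levels of a categorical variable. Its validity domain is the set of parameter values that give a positive definite matrix. For fixed $k$, we characterize the patterns whose domain does not collapse as the number of levels grows.

We first prove that the inverse volume of the domain is polynomially equivalent to the least weight of a random effects model with integer loadings that produces the pattern. The weight bounds the number of effects acting on each level. The constants and exponents depend on $k$ alone.

We then prove that a family of patterns has a common valid parameter $\theta_1<\dots<\theta_k$ if and only if it avoids two explicit kinds of large block patterns, with at most three blocks.

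Finally, the volume is a local quantity. If every restriction to at most $(2/p)^{C_k}$ levels has relative volume at least $p$, then the whole pattern has relative volume at least $(p/2)^{C_k}$.

## 1 Introduction

Let $V$ be a set of $n$ levels. A *pattern with $k$ parameters* is a symmetric map $\chi$ that gives a *colour* $\chi(x,y)\in\{1,\dots,k\}$ to each pair of distinct levels. We set $\chi(x,x)=k+1$ and $\theta_{k+1}=1$, and study the matrices
$$A_\chi(\theta)=\big(\theta_{\chi(x,y)}\big)_{x,y\in V},\qquad \theta=(\theta_1,\dots,\theta_k).$$
The *validity domain* and its *relative volume* are
$$\Omega(\chi)=\{\theta\in\,]-1,1[^k:\ A_\chi(\theta)\succ0\},\qquad \nu(\chi)=2^{-k}\,\mathrm{vol}\,\Omega(\chi).$$

Tying correlations together is a standard way to obtain a parsimonious model for many levels. Block patterns, with constant correlations within and between groups, are the basic example. Roustant and Deville [11] proved that their validity can be read on the covariance matrix of the group means; see also [4, 1]. In particular, their domain keeps a fixed open set however large the groups become. These matrices are closely related to hierarchical and factor models [12, 13].

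For other patterns, positive definiteness may force some parameters to be almost equal when $n$ is large. The model then has fewer usable parameters than it appears to have. Our question is therefore: *which patterns have a validity domain of non-negligible volume, whatever the number of levels?*

We show that they are exactly the patterns produced by random effects models of bounded weight, with polynomial bounds in both directions (Theorem 1). We also show that large block patterns are the only obstructions (Theorem 2). Thus the test on group means, applied to sub-patterns with two or three blocks, detects the collapse of an arbitrary pattern. No symmetry, balance or nesting is assumed.

The closest earlier results concern graphs, which correspond to $k=2$. Hoffman [7] characterized graphs with bounded smallest eigenvalue by two families of forbidden subgraphs, and Theorem 2 extends this characterization to any number of colours. The theory is developed in [10], and for signed graphs in [5], by Ramsey arguments. Jin, Milojević, Tomon and Zhang [9] obtained polynomial bounds for cliques in such graphs; see also [14]. Section 6.1 adapts their Hadamard product recursion and their density increment strategy to $k$ values.

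For general $k$, large equiangular subsets are used in [2] to bound the size of spherical codes. Chevalier and Hrushovski [6] give a model-theoretic orthogonal decomposition of Hilbert spaces generated by vectors with finitely many inner products. The auxiliary points of Section 6.2 are finite analogues of their weak limits.

Finally, the theorem of Beke, Goh, Hatami, Jaffe and Naylor on idempotent Schur multipliers [3] applies when $\nu(\chi)$ is bounded below. It shows that each colour class is then a signed sum of boundedly many disjoint unions of all-ones blocks. This necessary condition carries no positivity, and Section 5 shows that it is not sufficient.

Section 2 gives definitions and two elementary lemmas. Sections 3 and 4 state the theorems and their consequences, and Section 5 treats an example. The main proofs are in Section 6.

## 2 Preliminaries

### 2.1 Notations and basics

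We write $A\succeq0$ for positive semidefinite (p.s.d.) and $A\succ 0$ for positive definite. The entrywise product is denoted by $\circ$; it preserves p.s.d. matrices by Schur's theorem. The symbol $C_k$ denotes a constant depending only on $k$, which may change between statements.

A vector $\theta$ is *$\delta$-separated* if $|\theta_i-\theta_j|\ge\delta$ for $1\le i<j\le k$. It is *increasing* if $\theta_1<\dots<\theta_k$. Renumbering the colours does not change $\nu$.

**Lemma 1.**

1. *The domain $\Omega(\chi)$ contains a $\nu(\chi)/k^2$-separated vector.*
2. *Let $\theta\in\,]-1,1[^k$ have distinct coordinates, with $A_\chi(\theta)\succeq0$. Then $\Omega(\chi)$ contains the interior of the simplex with vertices $0$ and $(\theta_1^j,\dots,\theta_k^j)$, $0\le j<k$. This simplex has volume $\frac1{k!}\prod_{i<j}|\theta_i-\theta_j|$.*

*Proof.* For $\theta$ uniform on the cube, each event $|\theta_i-\theta_j|<\delta$ has probability at most $\delta$. A union bound gives Statement 1.

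In Statement 2, the vertices give the identity matrix and the entrywise powers of $A_\chi(\theta)$. These are p.s.d., and an interior point puts positive weight on the identity. The volume is given by a Vandermonde determinant. ∎

### 2.2 Random effects models

A *model of weight $M$* for $\chi$ consists of vectors $u_x\in\mathbb Z^d$ ($x\in V$, with $d$ arbitrary) and distinct integers $g_1,\dots,g_k\in\,]-M,M[$ such that
$$|u_x|^2=M,\qquad \langle u_x,u_y\rangle=g_{\chi(x,y)}\quad(x\ne y).$$
If $\eta_1,\dots,\eta_d$ are independent effects of unit variance, the variables
$$Y_x=M^{-1/2}\sum_j u_{x,j}\,\eta_j$$
have correlation matrix $A_\chi(g/M)$. Each $Y_x$ involves at most $M$ effects. Two pairs have the same correlation exactly when they have the same colour.

We denote by $M(\chi)$ the least weight of a model. It is finite: give $j$ private effects to each pair of colour $j$, then equalize the variances with individual effects.

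### 2.3 Block obstructions

A *group of colour $b$* is a set of at least two levels in which all pairs have colour $b$. It corresponds to a compound symmetry block.

Let $m\ge2$. Let $G_1,G_2$ be disjoint groups of size $m$ and colours $b_1,b_2$, such that all pairs in $G_1\times G_2$ have one colour $c$. We speak of an *obstruction of order $m$* in two cases.

- **Type I.** We have $c\ge\max(b_1,b_2)$, and $b_1,b_2,c$ are not all equal.
- **Type II.** We have $b_1=b_2=c$, and there is a further level $x$ such that $\chi(x,\cdot)$ is constant on $G_1$ and on $G_2$, with two different values.

The next lemma is the necessary condition of [11] on group means, applied to these blocks.

**Lemma 2.** *Let $0<\delta\le1$, and let $\theta\in[-1,1]^k$ be increasing and $\delta$-separated. If $A_\chi(\theta)\succeq0$, then $\chi$ has no obstruction of order $m>4/\delta^2$.*

*Proof.* Let $Y$ have covariance $A_\chi(\theta)$, and let $D$ be the difference of its means over $G_1$ and $G_2$. Then
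$$\mathrm{Var}(D)=\theta_{b_1}+\theta_{b_2}-2\theta_c+(2-\theta_{b_1}-\theta_{b_2})/m.$$
For type I this is at most $-\delta+4/m<0$. For type II we get $\delta^2\le\mathrm{Cov}(Y_x,D)^2\le\mathrm{Var}(D)\le4/m$. Both are impossible. ∎

## 3 Main results

### 3.1 The volume of the validity domain

**Theorem 1.** *For every pattern $\chi$ with $k$ parameters, on any number of levels,*
$$\nu(\chi)\ \ge\ \frac{1}{2^k\,k!}\,M(\chi)^{-k(k-1)/2}\qquad\text{and}\qquad M(\chi)\ \le\ \Big(\frac2{\nu(\chi)}\Big)^{C_k}.$$

The first inequality is elementary. The second says that a large validity domain always comes from a random effects structure.

### 3.2 Block patterns are the only obstructions

**Theorem 2.** *Let $\mathcal F$ be a family of patterns with $k$ parameters. The following are equivalent.*

1. *Some increasing $\theta$ belongs to $\Omega(\chi)$ for all $\chi\in\mathcal F$.*
2. *For some $m$, no pattern in $\mathcal F$ has an obstruction of order $m$.*
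3. *There are integers $0<g_1<\dots<g_k<M$ such that every $\chi\in\mathcal F$ has a model of weight $M$ with these values.*
4. *The intersection $\bigcap_{\chi\in\mathcal F}\Omega(\chi)$ contains a nonempty open set of increasing vectors.*

### 3.3 From small sets of levels to all levels

Theorem 1 follows from a stronger statement, whose hypothesis concerns only small submatrices.

**Theorem 3.** *There is $C_k$ with the following property. Let $0<\delta\le1$ and $L=(2/\delta)^{C_k}$. Assume that for every set $S$ of at most $L$ levels there is an increasing $\delta$-separated $\theta\in[-1,1]^k$ such that the restriction of $A_\chi(\theta)$ to $S$ is p.s.d. Then:*

1. *The pattern $\chi$ has a model of weight at most $L$, with $0<g_1<\dots<g_k$.*
2. *There are a $0/1$ matrix $Z$ and symmetric matrices $B(\theta)$, affine in $\theta$, such that*
$$A_\chi(\theta)=Z\,B(\theta)\,Z^\top\qquad\text{for all }\theta\in\mathbb R^k.$$
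*Both $Z$ and $B(\theta)$ have at most $L$ nonzero entries in each row.*

The model reproduces the pattern and the order of the parameters, but not their numerical values. This change is unavoidable in Theorem 3. Give colour 2 to the edges of a bipartite cubic graph of very large girth, and colour 1 to the other pairs. Take $\theta=(0,\,0.35)$. Small sets induce forests, whose spectral radius is below $2\sqrt2$, so small submatrices are p.s.d. Yet $A_\chi(\theta)$ has the eigenvalue $-0.05$.

The constants $C_k$ given by our proofs are large, and we do not determine their optimal values.

## 4 Corollaries

**Corollary 1 (The volume is local).** *There is $C_k$ such that the following holds for $0<p\le1$. If every restriction of $\chi$ to at most $(2/p)^{C_k}$ levels has relative volume at least $p$, then $\nu(\chi)\ge(p/2)^{C_k}$.*

**Corollary 2 (No prescribed order).** *A family $\mathcal F$ of patterns with $k$ parameters satisfies $\inf_{\mathcal F}\nu>0$ if and only if, for some $m$, each of its members has a numbering of the colours with no obstruction of order $m$.*

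**Corollary 3 (Cost and number of patterns).** *There is $C_k$ such that the following holds for $0<p\le 1$ and $L=\lceil(2/p)^{C_k}\rceil$.*

1. *A pattern on $n$ levels with $\nu\ge p$ has a representation from which $A_\chi(\theta)v$ is computed in $O(kL^2n)$ arithmetic operations, for any $\theta$ and $v$.*
2. *Among the $k^{n(n-1)/2}$ patterns on $n$ levels, at most $(2L)^k(2Ln+1)^{Ln}$ satisfy $\nu\ge p$.*

## 5 An application

Consider a $q\times q$ table with $r$ levels in each cell, where $q,r\ge2$.

In the first pattern $\chi_1$, a pair has colour 3 within a cell, colour 2 across two cells of one row or column, and colour 1 otherwise. A row effect, a column effect and an individual effect give a model of weight 3 with $g=(0,1,2)$. Lemma 1 gives $\nu(\chi_1)\ge1/648$ for all $q$ and $r$.

Now save a parameter by merging colours 2 and 3, and call the result $\chi_2$. The cells $(1,1)$ and $(1,2)$, with one level of the cell $(2,1)$, form an obstruction of type II and order $r$. The computation of Lemma 2 forces $|\theta_2-\theta_1|\le2/\sqrt r$.

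In the other direction, keep the row and column effects. Give each pair within a cell a private effect with loadings $+1$ and $-1$. This is a model of weight $r+1$ with $g=(0,1)$. Hence
$$\frac1{8(r+1)}\le\nu(\chi_2)\le\frac2{\sqrt r}.$$
The domain of $\chi_2$ therefore survives any growth of the table, but collapses under replication. Each of its colour classes is nevertheless a signed sum of four matrices of equivalence relations.

## 6 Proofs

Section 6.1 finds large groups in a valid pattern, with polynomial bounds. Section 6.2 builds the model from such groups by a combinatorial argument. Theorem 2 does not use Section 6.1.

### 6.1 Large groups in valid patterns

**Proposition 1.** *For each $k$ there is $a_k\ge1$ with the following property. Let $0<\delta\le1$ and let $s\ge2$ be an integer. Consider a p.s.d. correlation matrix whose off-diagonal entries belong to a set of $k$ numbers of $[-1,1]$ at mutual distances at least $\delta$. If its size is at least $(s/\delta)^{a_k}$, it has a compound symmetry principal submatrix of size $s$.*

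For a matrix $T$ indexed by $R\times S$, let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $T/\sqrt{|R||S|}$. With $\mathbb E$ denoting uniform averages, put
$$\|T\|_2^2=\sum_i\sigma_i^2=\mathbb E\,T_{xy}^2,\qquad \|T\|_4^4=\sum_i\sigma_i^4=\mathbb E\,T_{xy}T_{xy'}T_{x'y}T_{x'y'}.$$

**Lemma 3.** *Let $k\ge2$, $\kappa>0$ and $\Lambda\ge2$. Let $(v_x)$ be vectors with $|v_x|^2\le\Lambda$, whose inner products at distinct indices belong to a set of $k$ numbers of $[-1,1]$. Let $R,S$ be disjoint index sets of size at least $\Lambda^{22k}$. Let $P$ be a polynomial of degree less than $k$ with coefficients bounded by $\kappa$.*

*Let $T=(P(\langle v_x,v_y\rangle))_{x\in R,y\in S}$, possibly with some rows and columns set to zero. Then*
$$\|T\|_4^4\ge c\,\|T\|_2^{13/2},\qquad\text{where } c=c(k,\kappa)>0.$$

*Proof.* Let $G$ be the Gram matrix of $(v_x)_{x\in R}$, and put $H=\sum_{j=0}^{k-1}G^{\circ j}$. Let $e(d)$ be the sum of the $d$ largest eigenvalues of $H$ (all of them if $d>|R|$), divided by $|R|$. Since $H$ dominates the matrix of ones, $1\le e(d)\le k\Lambda^k$.

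Divide $(1+t+\dots+t^{k-1})^2$ by the monic polynomial whose roots are the $k$ inner products. The remainder $\sum_{j<k}c_jt^j$ has coefficients bounded in terms of $k$. The matrices $H\circ H$ and $\sum_jc_jG^{\circ j}$ agree off the diagonal, and each $G^{\circ j}$ is p.s.d. Hence, for some $C=C(k)\ge k$,
$$H\circ H\preceq C\,(H+\Lambda^{2k}I).$$

We now use the recursion of [9]. Let $H_d$ be the truncation of $H$ to its $d$ largest eigenvalues. Then
$$H\circ H-H_d\circ H_d=(H-H_d)\circ(H+H_d)\succeq0.$$
The p.s.d. matrix $H_d\circ H_d$ has rank at most $d^2$. By Cauchy–Schwarz, its trace is at least $|R|\,e(d)^2$. Summing the $d^2$ largest eigenvalues gives, for $d<\Lambda^{10k}$,
$$e(d)^2\le C\big(e(d^2)+d^2\Lambda^{2k}/|R|\big)\le2C\,e(d^2).$$
The bound $e(d)\le2Cd^{1/10}$ is immediate for $d\ge\Lambda^{10k}$. The recursion extends it to all $d\ge2$ by downward induction. As $e(1)\le e(2)$, the $i$-th eigenvalue of $H$ is at most $3C|R|\,i^{-9/10}$. The same bound holds for each $G^{\circ j}\preceq H$, and likewise on $S$.

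The matrix $(\langle v_x,v_y\rangle^j)_{R\times S}$ equals $U_RU_S^\top$, where $U_R$ and $U_S$ have rows $v_x^{\otimes j}$. We have just bounded the singular values of both factors. Weyl's inequalities for products and sums [8, Theorem 3.3.16] give
$$\sigma_i\le C'i^{-9/10},\qquad C'=C'(k,\kappa).$$
Setting rows or columns to zero does not increase singular values.

Put $\rho=\|T\|_2^2$, which we may assume positive. Then $\rho$ is bounded in terms of $C'$, and $\sum_{i>d}\sigma_i^2\le2C'^2d^{-4/5}$. So some $d\le C''(k,\kappa)\,\rho^{-5/4}$ satisfies $\sum_{i\le d}\sigma_i^2\ge\rho/2$. It follows that $\sum_i\sigma_i^4\ge\rho^2/(4d)\ge c\rho^{13/4}$. ∎

*Proof of Proposition 1.* The case $k=1$ is trivial. Let $k\ge2$. By induction on $k$, it suffices to prove the following claim: if the size exceeds a suitable power of $s/\delta$, then there are $s$ indices among which one of the $k$ values does not occur.

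We use a small $\varepsilon>0$ depending only on $k$, which is fixed at the end. Put $\Lambda=\max(s,\lceil2/\delta\rceil,\lceil5/\varepsilon\rceil)$. This is at most a power of $s/\delta$ with exponent depending only on $k$.

*Step 1: normalization.* Write the matrix as the Gram matrix of unit vectors $f_x$. Let $\theta_1<\dots<\theta_k$ be the values, and put $\Delta=\theta_k-\theta_1\ge\delta$.

Let $z$ be the mean of $\Lambda$ of the vectors. Then $|z|^2\in[\theta_1,\theta_k+\Delta]$. For the remaining indices, $\langle f_x,z\rangle$ lies in $[\theta_1,\theta_k]$ and takes at most $(\Lambda+1)^k$ values. We may therefore assume that it is constant on a set $X_0$ of these indices with
$$|X_0|\ge\Lambda^{18/\varepsilon+22k+9}.$$
For $x\in X_0$ put $v_x=(f_x-z)/\sqrt{3\Delta}$. Then $|v_x|^2\le\Lambda$. The $k$ values become numbers $t_1<\dots<t_k$ of $[-1,1]$ with $t_k-t_1=1/3$.

*Step 2: stabilizing the means.* Write $v_R$ for the mean of the $v_x$ over $R$. Note that $|v_R|^2\le2$ whenever $|R|\ge\Lambda$.

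Start from $X=X_0$. Call $R\subset X$ *thick* if $|R|\ge\Lambda^{-9}|X|$. As long as some thick $R$ satisfies $|v_R|^2>|v_X|^2+\varepsilon$, replace $X$ by $R$. This stops after at most $2/\varepsilon$ replacements. Thick subsets of the final $X$ have size at least $\Lambda^{22k}$.

Put $\mu=|v_X|^2\in[0,2]$ and $\ell(x)=\langle v_x-v_X,v_X\rangle$. Let $\ell(R)$ be the mean of $\ell$ over $R$. Every thick $R$ satisfies
$$|v_R-v_X|^2+2\ell(R)\le\varepsilon.$$
Let $X'$ consist of the $\lceil|X|/2\rceil$ indices with the largest values of $\ell$. We have $\ell(X')\le\varepsilon/2$ and $\ell(X)=0$, so $\ell(X\setminus X')\ge-\varepsilon$. Hence $\ell\ge-\varepsilon$ on $X'$.

A thick $R\subset X'$ thus satisfies $|\ell(R)|\le\varepsilon$ and $|v_R-v_X|^2\le3\varepsilon$. Expanding around $v_X$, we obtain
$$|\langle v_R,v_S\rangle-\mu|\le5\varepsilon\qquad\text{for all thick }R,S\subset X'.\tag{1}$$

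*Step 3: far values.* Put $\tau=1/(6k+6)$. One of the distances $|t_i-\mu|$ is at least $1/6$. So for some $j\in\{1,\dots,k\}$, none of them lies in $[j\tau,(j+1)\tau[$. Call $t_i$ *far* if $|t_i-\mu|\ge(j+1)\tau$, and call a pair far if its inner product is. At least one value is far.

Let $\Phi$ be a fixed smooth function equal to 0 on $]-\infty,0]$ and to 1 on $[1,\infty[$. The indicator of the far values is the restriction of $t\mapsto\Phi(|t-\mu|/\tau-j)$. The first $k-1$ derivatives of this function are bounded in terms of $k$. By Newton's interpolation formula, the indicator is also the restriction of a polynomial of degree less than $k$, with coefficients bounded by some $\kappa=\kappa(k)\ge2$. Let $c=c(k,\kappa)$ be given by Lemma 3.

If the proportion of far pairs in $X'$ is less than $\Lambda^{-2}$, a random subset of size $\Lambda$ has no far pair with positive probability. This proves the claim. We assume the contrary and derive a contradiction.

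*Step 4: a rectangle with many far pairs.* Let $q(R,S)$ be the proportion of far pairs in $R\times S$. By averaging, there are disjoint $R_0,S_0\subset X'$ of size $\lfloor|X'|/2\rfloor\ge|X|/5$ with $q(R_0,S_0)\ge\Lambda^{-2}$.

Choose nonempty $R\subset R_0$ and $S\subset S_0$ maximizing $q(R,S)(|R||S|)^{1/4}$, and put $q=q(R,S)$. Then $|R||S|\ge\Lambda^{-8}|R_0||S_0|$, so
$$|R|,\,|S|\ge\Lambda^{-8}|X|/5\ge\Lambda^{-9}|X|/\varepsilon.\tag{2}$$
By maximality, a subrectangle of $R\times S$ of relative area $\alpha$ contains at most $q\alpha^{3/4}|R||S|$ far pairs.

In particular, the rows in which the proportion of far pairs exceeds $2q$ form a fraction at most $1/16$ of $R$. They contain at most $q|R||S|/8$ far pairs. The same holds for columns.

Let $T$ be the indicator matrix of far pairs, with these rows and columns set to zero. Then $\|T\|_2^2\ge3q/4$. For fixed $(x,y)$, the pairs $(x',y')$ with $T_{x'y}T_{xy'}=1$ form a rectangle of relative area at most $4q^2$. Lemma 3 gives
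$$c\,(3q/4)^{13/4}\le\|T\|_4^4\le q\cdot q\,(4q^2)^{3/4}\le3q^{7/2}.$$
Therefore $q\ge q_0$, where $q_0>0$ depends only on $k$ and not on $\varepsilon$.

*Step 5: contradiction.* Let $T'=(\langle v_x,v_y\rangle-\mu)_{R\times S}$. Its entries are bounded by 3, and $\|T'\|_2^2\ge q_0\tau^2$. Lemma 3 gives
$$\|T'\|_4^4\ge c_1:=c\,(q_0\tau^2)^{13/4}.$$

On the other hand, the sum of $T'$ over any subrectangle is at most $5\varepsilon|R||S|$ in absolute value. If both sides have relative size at least $\varepsilon$, this follows from (1) and (2). Otherwise it follows from the bound on the entries.

A function with values in $[0,1]$ is a convex combination of indicators. Splitting into positive and negative parts, we get
$$\big|\mathbb E\,\varphi(x')T'_{x'y'}\psi(y')\big|\le180\varepsilon$$
for all $\varphi,\psi$ bounded by 3. Take $\varphi=T'_{\cdot y}$ and $\psi=T'_{x\cdot}$, multiply by $T'_{xy}$, and average over $(x,y)$. This gives $\|T'\|_4^4\le540\varepsilon$. The choice $\varepsilon=\min(1,c_1)/600$ yields the contradiction. ∎

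### 6.2 Construction of the model

**Proposition 2.** *Let $m\ge2$ and $N_0=3k^3m$. Let $N_1,\dots,N_{k+1}$ be integers with $N_t\ge N_{t-1}^3$. Assume that $\chi$ has no obstruction of order $m$, and that*
$$\text{every set of }N_t\text{ levels contains a group of size }N_{t-1}^3\qquad(1\le t\le k+1).\tag{3}$$
*Put $N=(k+1)N_{k+1}$, $Q=N^{2k}$ and $g_t=(2Q^3)^{2^t-1}$.*

*Then $\chi$ has a model of weight $g_{k+1}$ with values $g_1,\dots,g_k$. Moreover, the factorization of Theorem 3 holds with at most $Q$ nonzero entries in each row.*

We first add points that play the role of group means. We then find a basis in which the enlarged matrix is sparse. Finally, we choose values that make this sparse matrix a sum of squares.

**Adding the groups as new points.** Put $E=km$. We use the following remark repeatedly. If a function takes at most $k+1$ values and has no two fibres of size at least $m$, then it is constant outside at most $E$ points.

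Call a group *large* if it has some colour $t$ and size exactly $N_t^2$. Let $W_0$ consist of all levels and all large groups. We extend $\chi$ to $W_0$ by majority.

Let $K$ be a large group and $y$ a level. The function $\chi(y,\cdot)$ has no two fibres of size at least $m$ in $K$. This is clear if $y\in K$, and otherwise two such fibres would give an obstruction of type II. Define $\chi(y,K)=\chi(K,y)$ as the majority value, which is at most $k$.

Let $K'$ also be a large group. Suppose that $y\mapsto\chi(y,K)$ has two fibres of size at least $m$ in $K'$, and take $m$ levels from each. Since $|K|>2mE$, some $x\in K$ satisfies $\chi(y,x)=\chi(y,K)$ for all these $2m$ levels. This is an obstruction of type II. So the function has a majority value $c$, with at most $E$ exceptions.

The proportion of pairs in $K\times K'$ with colour different from $c$ is at most $E/|K|+E/|K'|<1/2$. Hence exchanging $K$ and $K'$ gives the same value, and we set $\chi(K,K')=c$. In particular, $\chi(K,K)$ is the colour of $K$.

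The extension is symmetric. For each large group $K$ and each $w\in W_0$,
$$\chi(x,w)=\chi(K,w)\quad\text{for all but at most }E\text{ levels }x\in K.\tag{4}$$

Consider a list of at most $N_t$ elements of $W_0$, with repetitions allowed. By (4), an entry that is a large group of colour $t$ can be replaced by one of its levels, without changing its colours with the other entries. Indeed, fewer than $N_tE<N_t^2$ choices are excluded.

We say that a list is *realized* when all its groups have been replaced in turn. Every list of length at most $2m+1$ can be realized. Two entries whose mutual colour is at most $k$ become distinct levels.

Define the *height* $h(w)=\chi(w,w)$, so that levels have height $k+1$. We claim that
$$\chi(w,w')\ge\max(h(w),h(w'))\quad\Longrightarrow\quad\chi(w,\cdot)=\chi(w',\cdot)\ \text{on }W_0.$$
If $w$ or $w'$ is a level, then $\chi(w,w')=k+1$ and $w=w'$. Otherwise, realize $m$ copies of each. Since type I is excluded, $h(w)=h(w')=\chi(w,w')$. If some $y\in W_0$ had $\chi(y,w)\ne\chi(y,w')$, realizing the same list together with $y$ would give type II. This proves the claim.

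Let $W$ be obtained from $W_0$ by identifying points with equal rows $\chi(w,\cdot)$. Distinct levels remain distinct, so $V\subset W$. By the claim,
$$\chi(w,w')<\max(h(w),h(w'))\qquad\text{for distinct }w,w'\in W.\tag{5}$$
Lists in $W$ are realized through representatives in $W_0$.

The next lemma says that a large set of points of equal height accumulates at a lower point.

**Lemma 4.** *Let $X\subset W$ consist of $N_t$ points of height $t$. There is $z\in W$ with $h(z)<t$ that has the following property. For every $F\subset W$ with $|F|\le2k^2N_{t-1}^2$, some $w\in X$ satisfies $\chi(w,y)=\chi(z,y)$ for all $y\in F$.*

*Proof.* Realize $X$ and apply (3). This gives $X'\subset X$ of size $N_{t-1}^3$ in which all pairs have one colour $b$. By (5), $b<t$. In particular, no such $X$ exists for $t=1$.

Put $s=N_b^2$ and take distinct $w_1,\dots,w_s\in X'$. The list $(w_1,\dots,w_s,w_1,\dots,w_s)$ has length at most $N_t$. Replace its first $s$ entries by levels $x_1,\dots,x_s$, taking $x_i=w_i$ if $t=k+1$. Then $K=\{x_1,\dots,x_s\}$ is a large group of colour $b$. Since $\chi(x_i,w_j)=b$ for $i\ne j$, property (4) gives $\chi(K,w_j)=b$ for all $j$. Let $z$ be the class of $K$, so that $h(z)=b$.

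Fix $y\in W$. The function $\chi(\cdot,y)$ has no two fibres of size at least $m$ in $X'$. This is clear if $y\in X'$. Otherwise, realizing $y$ and $m$ points of each fibre would give type II. So the function has a majority value $c\le k$ on $X'$, with at most $E$ exceptions.

At least $m$ of the $w_j$ satisfy $\chi(w_j,y)=c$. If $\chi(z,y)\ne c$, realizing $m$ of them together with $m$ copies of $K$ and with $y$ gives type II. Hence $\chi(z,y)=c$.

Each $y\in F$ therefore excludes at most $E$ points of $X'$. Since $N_{t-1}\ge3k^2E$, we have $E|F|<|X'|$, and a suitable $w$ remains. ∎

**A sparse basis.** Define sets $D(w)$ and $U_w$ by induction on the height of $w$:
$$D(w)=\{w\}\cup\{v:\ h(v)<h(w),\ w\in U_v\},$$
$$U_w=\{x\in W:\ \chi(x,v)=\chi(w,v)\ \text{for all }v\in D(w)\}.$$
Clearly $w\in U_w$. If $x\in U_w$ and $x\ne w$, then $\chi(x,w)=h(w)$, and (5) gives $h(x)>h(w)$. Consequently,
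$$D(x)=\{w:\ x\in U_w\}.$$

Let $Z$ be the $W\times W$ matrix whose column $w$ is the indicator $\mathbf 1_{U_w}$. It is unitriangular when $W$ is ordered by height. For $f:\{1,\dots,k+1\}\to\mathbb R$, put $\Gamma_f=(f(\chi(x,y)))_{x,y\in W}$.

**Lemma 5.** *For every $t\in\{1,\dots,k+1\}$:*

1. *Each set $D(x)$ has fewer than $N_t$ points of height $t$.*
2. *Each column of $Z^{-1}\Gamma_f$ has fewer than $N_t$ nonzero entries at points of height $t$.*

*Proof.* Both statements are proved by induction on $t$.

*Statement 1.* Suppose that $X\subset D(x)$ consists of $N_t$ points of height $t$, and take $z$ from Lemma 4. By induction, $|D(z)|\le kN_{t-1}$. So some $w\in X$ has the same colours as $z$ with all points of $D(z)\cup\{x\}$.

Then $w\in U_z$, that is, $z\in D(w)$. Since $x\in U_w$, we obtain
$$\chi(x,z)=\chi(w,z)=\chi(z,z)<t.$$
But the choice of $w$ also gives $\chi(x,z)=\chi(x,w)=h(w)=t$, a contradiction.

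*Statement 2.* Write column $y$ of $\Gamma_f$ as $\sum_v\beta_v\mathbf 1_{U_v}$, so that $\beta$ is column $y$ of $Z^{-1}\Gamma_f$. Suppose that $\beta$ is nonzero on a set $X$ of $N_t$ points of height $t$, and take $z$ from Lemma 4. Consider
$$\psi(x)=f(\chi(x,y))-\sum_{h(v)<t}\beta_v\mathbf 1_{U_v}(x)=\sum_{h(v)\ge t}\beta_v\mathbf 1_{U_v}(x).$$
The last expression shows that $\psi(z)=0$, and that $\psi(w)=\beta_w\ne0$ for $w\in X$.

By induction, the first sum has at most $kN_{t-1}$ nonzero coefficients. By Statement 1, each corresponding set $D(v)$ has at most $kN_{t-1}$ points. So $\psi(x)$ depends only on the colours between $x$ and a fixed set of at most $1+k^2N_{t-1}^2$ points. Lemma 4 gives $w\in X$ with $\psi(w)=\psi(z)$, a contradiction. ∎

*Proof of Proposition 2.* By Lemma 5, each row of $Z$ has at most $N$ ones. Since there are $k+1$ possible heights, $(I-Z)^{k+1}=0$, and
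$$Z^{-1}=\sum_{j=0}^k(I-Z)^j.$$
Thus $Z^{-1}$ is an integer matrix whose rows have $\ell^1$ norm at most $N^k$. Its row $w$ has the entry 1 at $w$, and all its other nonzero entries lie at lower heights.

Put $B_f=Z^{-1}\Gamma_fZ^{-\top}$. Each column of $B_f$ is a combination of at most $N^k$ columns of $Z^{-1}\Gamma_f$. By Lemma 5, it has at most $N^{k+1}\le Q$ nonzero entries. Taking $f(t)=\theta_t$ and keeping the rows of $Z$ indexed by $V$ gives the required factorization.

Now take $f(t)=g_t$ and write $B=B_f$, which is an integer matrix. Note that $g_0=1$ and $g_t=2Q^3g_{t-1}^2$. Let $h(w')\le h(w)=t$, and expand
$$B_{ww'}=\sum_{v,v'}(Z^{-1})_{wv}\,(Z^{-1})_{w'v'}\;g_{\chi(v,v')}.$$
By (5), every nonzero term has $\chi(v,v')<t$, except when $v=v'=w=w'$. Therefore
$$|B_{ww'}|\le Qg_{t-1}\quad(w'\ne w),\qquad B_{ww}\ge g_t-Qg_{t-1}\ge Q^3g_{t-1}^2.$$

Let $(\mathbf e_w)$ be the standard basis. Consider each pair $\{w,w'\}$ of distinct points with $B_{ww'}\ne0$, named so that $h(w')\le h(w)$. Associate with it the integer vector
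$$a=B_{ww'}\,\mathbf e_w+\mathbf e_{w'}.$$
The sum of the matrices $aa^\top$ agrees with $B$ off the diagonal. Its diagonal entry at a point of height $t$ is a sum of at most $Q$ terms, each at most $Q^2g_{t-1}^2$.

Hence $B-\sum aa^\top$ is diagonal with nonnegative integer entries, and so is a sum of matrices $\mathbf e_w\mathbf e_w^\top$. We conclude that $B=PP^\top$ for an integer matrix $P$. Then $\Gamma_f=(ZP)(ZP)^\top$, and the rows of $ZP$ indexed by $V$ form the required model. ∎

### 6.3 Proof of the theorems

*Proof of Theorem 3.* Put
$$m=\lfloor4/\delta^2\rfloor+1,\qquad N_0=3k^3m,\qquad N_t=\big\lceil(N_{t-1}^3/\delta)^{a_k}\big\rceil.$$
For $C_k$ large enough, these numbers are at most $L=(2/\delta)^{C_k}$, and so are the numbers $Q$ and $g_{k+1}$ of Proposition 2.

An obstruction of order $m$ occupies at most $2m+1\le L$ levels. Lemma 2, applied to these levels, excludes it. Proposition 1, applied to each set of $N_t$ levels, gives (3). Proposition 2 now yields both statements. ∎

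*Proof of Theorem 1.* A model of weight $M$ gives a $1/M$-separated vector $g/M$ with $A_\chi(g/M)\succeq0$. Lemma 1 then gives the first inequality.

For the second, Lemma 1 provides a valid $\delta$-separated vector with $\delta=\nu(\chi)/k^2$. Renumber the colours to make it increasing. Theorem 3 gives $M(\chi)\le(2k^2/\nu(\chi))^{C_k}$, and we absorb $k^2$ by enlarging $C_k$. ∎

*Proof of Theorem 2.* Lemma 2 gives $1\Rightarrow2$.

Assume 2. By Ramsey's theorem, there are integers $N_t$, depending only on $k$ and $m$, for which (3) holds in every pattern. Proposition 2 then gives 3.

Assume 3. The simplex of Lemma 1 built on $g/M$ is the same for all $\chi\in\mathcal F$. For $k\ge2$, its interior points near the vertex $g/M$ are increasing. For $k=1$, all its points are. This gives 4, which clearly implies 1. ∎

### 6.4 Proof of the corollaries

*Proof of Corollary 1.* Let $\delta=p/k^2$, and take $L$ from Theorem 3. We may assume that all restrictions to at most $k!\,L$ levels have relative volume at least $p$.

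Suppose that, for each numbering of the colours, the hypothesis of Theorem 3 fails on some set of at most $L$ levels. By Lemma 1, the union of these $k!$ sets has a valid $\delta$-separated vector. This vector is increasing for one of the numberings, a contradiction.

So Theorem 3 applies for some numbering, and $M(\chi)\le L$. The first inequality of Theorem 1 concludes the proof. ∎

*Proof of Corollary 2.* If $\nu\ge p$ on $\mathcal F$, Lemmas 1 and 2 give the condition with any integer $m>4k^4/p^2$. Conversely, apply the implication $2\Rightarrow4$ of Theorem 2 to the renumbered family. ∎

*Proof of Corollary 3.* By Lemma 1, Theorem 3 applies with $\delta=p/k^2$, after renumbering.

Delete the zero columns of $Z$, and the corresponding rows and columns of $B(\theta)$. At most $Ln$ columns remain. So $Z$ and $B(\theta)$ have at most $Ln$ and $L^2n$ nonzero entries, and each entry of $B(\theta)$ is an affine function of $\theta$. This proves Statement 1.

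A model of weight at most $L$ uses at most $Ln$ effects. Each $u_x$ is a sum of at most $L$ signed basis vectors, which leaves at most $(2Ln+1)^L$ choices per level. There are at most $(2L)^k$ choices for $g$. These data determine the pattern, which proves Statement 2. ∎
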